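# FINITE-FUEL GAMBLING AND REMOVABLE SETS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

A particle moves as a Brownian motion in $R^N$, $N\ge 2$, where there is also a compact obstacle $K$. You may push the particle, gradually or by jumps, in any way which depends only on the past, but the total length of your pushes is limited by a fixed supply of fuel. Which obstacles can you avoid with probability one, and how well can you do against the others? Heath and Sudderth [9] posed problems of this kind and solved them for an annulus and for a ball. With no fuel at all, the answer to the first question is Kakutani's [12]: the sets of capacity zero.

We answer the first question for every compact set. *An obstacle can be avoided almost surely with finite fuel if and only if it is removable for Lipschitz harmonic functions, and then any positive amount of fuel is enough* (Theorem 1). By a theorem of Tolsa [24], the avoidable compact sets in the plane are therefore exactly those of analytic capacity zero. Thus Painlevé's problem on the removable singularities of bounded analytic functions is equivalent to a gambling problem. By [6] and [19], a compact set of finite $(N-1)$-dimensional measure is avoidable exactly when it is purely unrectifiable. In these two cases we also show that jumps are not needed.

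The connection is quantitative. For $N\ge3$, the Lipschitz harmonic capacity $\kappa(K)$ is the least expected fuel needed to avoid $K$ from a distant starting point, suitably normalized (Theorem 2). For $N=2$, the best chance of reaching distance $R$ safely with fuel $s\log R$ tends to $1-e^{-s/\kappa(K)}$ (Theorem 3). For $N\geq 3$ we also find the exact exponential rate at which fuel reduces the risk (Theorem 4). We prove a sharp inequality which says that, from far away, the ball is the hardest obstacle of given Newtonian capacity to avoid (Theorem 5). Finally, again for $N\ge3$, we give a Wiener test for unbounded closed obstacles (Theorem 6).

Since [9], finite-fuel problems have been solved explicitly in one dimension ([3], [11]) and studied through their Bellman equations in several dimensions ([4], [18]). Peres and Sousi [21] showed that a deterministic drift which is Hölder continuous of order $1/2$ does not change the polar sets. The preprint [26] treats a one-dimensional avoidance problem in which the perturbation may depend on the whole Brownian path. We know of no earlier work relating finite fuel to removable sets. Our lower bounds for the risk use the excessive-function method of Dubins and Savage [8], as carried into continuous time in [9]. Our upper bounds come from integrating the risk with respect to the fuel, which produces a Lipschitz function. The deep results of [6], [19] and [24] are used only to restate Theorem 1 in other terms. Standard facts of potential theory can be found in [7].

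Sections 2 and 3 contain the formulation and four lemmas. The main theorem is in Section 4. Sections 5 and 6 concern obstacles which cannot be avoided, Section 7 concerns unbounded obstacles, and Section 8 has examples.

## 2. The avoidance problem.

Let $B$ be standard Brownian motion in $R^N$ with $B_0=0$, defined on Wiener space with the usual augmented filtration $(\mathcal F_t)$. A *control* is an adapted, right-continuous process $f$ of locally finite variation. Set $f_{0-}=0$, so that a jump at time $0$ is permitted. Let $|f|_t$ be the variation of $f$ on $[0,t]$, including that jump. The control *has fuel* $b$ if $|f|_\infty\le b$, where $b$ is a constant. The position of the particle is
$$X_t=x+B_t+f_t .$$

Write $D_R=\{|x|<R\}$, and let $K$ be a nonempty compact subset of $D_\rho$. For $2\rho<R\le\infty$, set
$$T=\inf\{t\ge0:X_t\in K\},\qquad \tau_R=\inf\{t\ge0:|X_t|\ge R\},$$
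$$p_R(x,b)=\inf P[T<\tau_R],$$
where the last infimum is over controls with fuel $b$. Put $p_R=1$ for $b<0$. The subscript is dropped when $R=\infty$. When $K$ is a ball, the problem of finding $1-p$ is Example 2 of [9].

The function $p_R$ is nonincreasing in $b$. Since the gambler can begin by jumping from $x$ to $y$,
$$p_R(x,b+|x-y|)\le p_R(y,b). \tag{1}$$
It is convenient to use the left-continuous version $q_R(x,b)=\inf_{\beta<b}p_R(x,\beta)$. It satisfies (1) too, and $p_R\le q_R$. By (1),
$$q_R(x,b)=\inf\{p_R(y,\beta):\ y,\ \beta\text{ rational},\ |x-y|+\beta<b\}. \tag{2}$$
Hence $q_R$ is upper semicontinuous.

We shall often restart the particle at a stopping time. If the old and new controls both jump at that time, the two jumps are combined into one. This does not increase the variation, and the particle never occupies the intermediate point.

**Lemma 1:** Let $b>0$.

(i) Let $\sigma$ be a stopping time, $Y$ an $\mathcal F_\sigma$-measurable point, and $\epsilon>0$. On $[\sigma<\infty]$, the particle can be restarted from $Y$ at time $\sigma$ with fuel $b$ so that, given $\mathcal F_\sigma$, its probability of meeting $K$ before leaving $D_R$ is at most $q_R(Y,b)+\epsilon$.

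(ii) The function $q_R(\cdot,b)$ is subharmonic in $D_R\setminus K$ and vanishes off $D_R$. If $N\ge3$, then $q(x,b)\le\min\{1,(\rho/|x|)^{N-2}\}$.

(iii) For $0\le c<b$, the function $w(x)=\int_c^b q_R(x,\beta)\,d\beta$ is 1-Lipschitz on $R^N$ and subharmonic in $D_R\setminus K$.

**Proof:** Enumerate the rational pairs $(y,\beta)$ with $\beta\ge0$, and choose an $\epsilon/2$-optimal control for each. By (2), there is a first pair with $|Y-y|+\beta<b$ and $p_R(y,\beta)<q_R(Y,b)+\epsilon/2$. This pair is $\mathcal F_\sigma$-measurable. Jump to $y$ and apply the chosen control to $B_{\sigma+\cdot}-B_\sigma$. The strong Markov property gives (i).

For (ii), take a closed ball in $D_R\setminus K$ centered at $x$. Do nothing until the particle reaches its boundary, at $Y$ say, and then use (i) with fuel $\beta\in(0,b)$. This shows that $q_R(x,b)\le Eq_R(Y,\beta)$. Let $\beta\uparrow b$ to get the mean value inequality. The other assertions of (ii) follow by taking $f=0$.

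For (iii), let $d=|x-y|$. By (1), and because $0\le q_R\le1$,
$$w(x)-w(y)\le\int_c^b\{q_R(y,\beta-d)-q_R(y,\beta)\}\,d\beta\le d .$$
Subharmonicity follows from (ii) and Fubini's theorem. $\square$

The next lemma is our verification theorem. No smoothness is assumed on $K$.

**Lemma 2:** Let $h$ be Lipschitz on $R^N$ and harmonic off $K$. Set $Z_t=h(X_t)+|f|_t$ and $Z_{0-}=h(x)$. There is a martingale $M$, the integral of a bounded process against $B$, with the following property. Almost surely, $Z-M$ has no negative jumps and is nondecreasing on every interval $[s,t]$ such that $X$ avoids $K$ on $[s,t)$.

Suppose in addition that $f$ has finite fuel, and that $h>0$ and $\log h$ is $\lambda$-Lipschitz on $C$, where $C$ is $R^N$ or a closed ball containing $x$. Then the same conclusion holds for $Z_t=e^{\lambda|f|_t}h(X_t)$, for as long as $X$ remains in $C$.

**Proof:** We prove the second assertion. The first is proved in the same way, with $|\nabla h|\le 1$ in place of $|\nabla h|\le\lambda h$; it requires, and will be used only with, Lipschitz constant at most 1. Let
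$$M_t=\int_0^t e^{\lambda|f|_s}\,1_{[X_s\notin K]}\,\nabla h(X_s)\cdot dB_s .$$
The jumps of $Z$ are nonnegative because $h(X_t)\ge e^{-\lambda|f_t-f_{t-}|}h(X_{t-})$.

Let $h_n$ be a smooth function equal to $h$ outside the $1/n$-neighborhood of $K$, and apply Itô's formula to $e^{\lambda|f|_t}h_n(X_t)$. Consider an interval on which $\operatorname{dist}(X,K)>1/n$. There the Laplacian term vanishes. The stochastic integral has the same increments as $M$, since a continuous local martingale is constant wherever its quadratic variation is. What remains is the sum of the jumps of $Z$ and the integral of
$$e^{\lambda|f|}\{\lambda h(X)\,d|f|^c+\nabla h(X)\cdot df^c\},$$
where $c$ denotes the continuous part. This is nonnegative because $|\nabla h|\le\lambda h$ on $C\setminus K$.

By right-continuity of $X$, the path of $Z-M$ is therefore nondecreasing on some interval to the right of each time at which $X\notin K$. A right-continuous function with left limits and no negative jumps, which is locally nondecreasing to the right of each point of $[s,t)$, is nondecreasing on $[s,t]$ (cf. Lemma 1 of [9]). $\square$

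Here is the capacity we need. Let $\Phi(x)=-\log|x|$ if $N=2$, and $\Phi(x)=|x|^{2-N}/(N-2)$ if $N\geq3$. Write $\Phi\mu$ for the convolution of $\Phi$ with a measure $\mu$. Suppose $U$ is 1-Lipschitz on $R^N$ and harmonic off $K$, and that $\nabla U\to0$ at infinity. After a constant is subtracted,
$$U(x)=a(U)\Phi(x)+O(|x|^{1-N}),\qquad \nabla U(x)=a(U)\nabla\Phi(x)+O(|x|^{-N}).$$
Call such a normalized function *admissible*. The *Lipschitz harmonic capacity* of Paramonov [20] is
$$\kappa(K)=\sup\{a(U):U\text{ admissible}\}.$$
Computing the flux through $\partial D_\rho$ shows that $\kappa(K)\le\rho^{N-1}$.

The set $K$ is *removable* if every Lipschitz function on an open set $O\supset K$ which is harmonic in $O\setminus K$ is harmonic in $O$. It is known that $K$ is removable if and only if $\kappa(K)=0$ ([17], Section 2).

## 3. Least superharmonic majorants.

Lemma 1 supplies functions which are subharmonic off $K$, whereas $\kappa$ is defined by harmonic ones. We pass from the first kind to the second by taking least superharmonic majorants. That this operation preserves a modulus of continuity is classical (cf. [5]). Kilpeläinen and Zhong [14] used the obstacle problem to study removable sets for Hölder continuous solutions.

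For $N\ge3$, let $\mathcal G$ be the class of uniformly continuous functions $g$ on $R^N$ which are subharmonic off $K$ and satisfy $|g|\le C\min\{1,|x|^{2-N}\}$ for some $C$. Let $Sg$ be the infimum of the continuous superharmonic majorants of $g$.

**Lemma 3:** If $g\in\mathcal G$, then $Sg$ is continuous, $\sup Sg=\sup g$, and $Sg=\Phi\mu$ for a nonnegative measure $\mu$ on $K$. If $g,g'\in\mathcal G$, $c>0$, and $g\le c\,g'(\cdot+z)+d$, then $Sg\le c\,Sg'(\cdot+z)+d$.

**Proof:** If $v$ is a superharmonic majorant of $g'$, then $cv(\cdot+z)+d$ is one of $g$. This proves the last assertion. Taking $g'=g$ shows that $Sg$ is uniformly continuous. A continuous infimum of superharmonic functions is superharmonic. Constants are superharmonic, so $\sup Sg=\sup g$.

In a closed ball disjoint from $K$, replace $Sg$ by its Poisson integral. The result is superharmonic, and it still majorizes $g$ because $g$ is subharmonic there. Hence $Sg$ is harmonic off $K$. Since $|Sg|\le C\min\{1,|x|^{2-N}\}$, the Riesz decomposition completes the proof. $\square$

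**Lemma 4:** Let $N\ge2$ and $2\rho<R<\infty$. Suppose $w\ge0$ is 1-Lipschitz on $R^N$, vanishes off $D_R$, and is subharmonic in $D_R\setminus K$. If $\kappa(K)=0$, then $w=0$. If $N=2$, then $w\le\kappa(K)\log R+C$, where $C$ depends only on $\rho$.

**Proof:** Let $\mathcal V$ be the class of continuous functions $v$ on $R^N$ which are superharmonic in $D_R$ and satisfy $w\le v\le(R-|x|)^+$. It contains $(R-|x|)^+$. Let $h=\inf\mathcal V$.

Given $v\in\mathcal V$ and $z\in R^N$, put $v'=\min\{v,\ v(\cdot+z)+|z|\}$. Then $v'\ge w$, and $v'$ is superharmonic in $D_R\cap(D_R-z)$. At any other point $x$ of $D_R$ we have $v(x)\le R-|x|\le|z|$. So $v'(x)=v(x)$, and $v'$ inherits the mean value inequality at $x$ from $v$. Thus $v'\in\mathcal V$, and it follows that $h$ is 1-Lipschitz.

As in Lemma 3, $h$ is superharmonic in $D_R$ and harmonic in $D_R\setminus K$. It is therefore the Green potential in $D_R$ of a nonnegative measure $\mu$ on $K$. Since $h-\Phi\mu$ is harmonic in $D_R$, the function $\Phi\mu$ is Lipschitz on $R^N$, and a positive multiple of it is admissible. If $\kappa(K)=0$, this forces $\mu=0$, and so $w=0$.

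Now let $N=2$. In complex notation,
$$h(x)=\Phi\mu(x)+\int\log\frac{|R^2-x\bar y|}{R}\,\mu(dy),\qquad x\in D_R .$$
The flux of $h$ through $\partial D_\rho$ gives $\mu(K)\le\rho$. Hence the last integral has gradient at most $2\rho^2/R^2$ in $D_R$. Off $D_R$ we have $|\nabla\Phi\mu|\le\rho/(R-\rho)\le1$. Consequently
$$\mu(K)\le(1+2\rho^2/R^2)\,\kappa(K).$$
The formula for $h$ also gives $h\le\mu(K)\log(2R/\rho)$ for $|x|\ge2\rho$. The Lipschitz condition extends this bound to $|x|<2\rho$ at the cost of adding $2\rho$. $\square$

## 4. When can an obstacle be avoided?

**Theorem 1:** Let $K$ be a compact subset of $R^N$, $N\ge2$, and let $x\in R^N$.

(a) If $\kappa(K)=0$, then for every $b>0$ there is a control with fuel $b$ such that, almost surely,
$$\inf_{s\le t}\operatorname{dist}(X_s,K)>0\quad\text{for all }t. \tag{3}$$

(b) If $\kappa(K)>0$, then $p(x,b)>0$ for every finite $b$. If also $N=2$, then $T<\infty$ almost surely under every control for which $|f|_\infty<\infty$ almost surely.

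Part (b) comes from the following estimates, which will turn out to be sharp.

**Lemma 5:** (i) Let $N\ge3$. Suppose $h$ is positive on $R^N$, harmonic off $K$, and tends to $0$ at infinity, and that $\log h$ is $\lambda$-Lipschitz. Then
$$p(x,b)\ge e^{-\lambda b}\,h(x)/\max_Kh\qquad(b\ge0).$$

(ii) Let $N=2$, $\kappa(K)>0$ and $s>0$. Then $\liminf_{R\to\infty}p_R(x,s\log R)\ge e^{-s/\kappa(K)}$.

**Proof:** In (i), $h$ is bounded and hence Lipschitz. For a control with fuel $b$, Lemma 2 gives $h(x)\le e^{\lambda b}Eh(X_{T\wedge t})$. Let $t\to\infty$. On $[T=\infty]$ we have $|X_t|\to\infty$, while on $[T<\infty]$ we have $X_T\in K$. This proves (i).

For (ii), let $U$ be admissible with $a=a(U)>0$. For some $C$,
$$|U(y)+a\log(1+|y|)|\le C,\qquad |\nabla U(y)|\le\min\{1,C/|y|\}\ \text{ a.e.}$$
Fix $\epsilon>0$ and put
$$L=\log R,\qquad \lambda=\frac{1+\epsilon}{aL},\qquad h=U+a\log(1+2R)+C+1 .$$
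Then $h\ge1$ on $\bar D_{2R}$. On $\bar D_{2R}\setminus D_R$, $h$ is at most a constant $C'$ independent of $R$.

For large $R$, we have $|\nabla h|\le\lambda h$ a.e. on $\bar D_{2R}$. Indeed, if $|y|\le L^2$, then $h(y)\ge(1-o(1))aL$. If $|y|>L^2$, then $|\nabla h(y)|\le C/L^2\le\lambda$. So $\log h$ is $\lambda$-Lipschitz on $\bar D_{2R}$.

Under a control with fuel $sL\le R$, the particle stays in $\bar D_{2R}$ up to and including time $\tau_R$, and $E\tau_R<\infty$. By Lemma 2,
$$h(x)\le e^{\lambda sL}\{P[T<\tau_R]\max_Kh+C'\}.$$
Both $h(x)$ and $\max_Kh$ equal $aL+O(1)$. Hence the lower limit in (ii) is at least $e^{-(1+\epsilon)s/a}$. Let $\epsilon\to0$ and $a\to\kappa(K)$. $\square$

**Proof of Theorem 1:** (a) Let $K_\delta$ be the closed $\delta$-neighborhood of $K$, with $\delta$ so small that $K_\delta\subset D_\rho$. Let $q_R^\delta$ be the function $q_R$ for the obstacle $K_\delta$. Fix $R<\infty$ and $c>0$, and put
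$$w_\delta=\int_0^cq_R^\delta(\cdot,\beta)\,d\beta .$$
By Lemma 1, these functions are 1-Lipschitz and vanish off $D_R$. As $\delta\downarrow0$ they decrease, and so converge uniformly. The limit satisfies the hypotheses of Lemma 4 and is therefore $0$. Since $q_R^\delta(\cdot,c)\le w_\delta/c$, it follows that $q^\delta_R(\cdot,c)\to0$ uniformly.

Put $R_n=2\rho+n$, and choose $\delta_n>0$ so that $q_{R_n}^{\delta_n}(\cdot,2^{-n}b)\le1/4$ everywhere. We play in stages $n=1,2,\dots$, beginning at $\sigma_0=0$. At time $\sigma_{n-1}$, restart the particle by Lemma 1(i) with obstacle $K_{\delta_n}$, radius $R_n$, fuel $2^{-n}b$ and $\epsilon=1/4$. The stage ends at the first time $\sigma_n\ge\sigma_{n-1}$ at which its control places the particle in $K_{\delta_n}$ or outside $D_{R_n}$. This time is almost surely finite, and the total fuel is at most $b$.

Given $\mathcal F_{\sigma_{n-1}}$, stage $n$ ends outside $D_{R_n}$ with probability at least $1/2$. So almost surely infinitely many stages end that way. For each of them, $|B_{\sigma_n}|\ge R_n-|x|-b$. Hence $\sigma_n\to\infty$. Since $\operatorname{dist}(X_t,K)>\delta_n$ for $\sigma_{n-1}\le t<\sigma_n$, (3) follows.

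(b) Let $N\ge3$, and let $U$ be admissible with $a(U)>0$. By Lemma 3, $h=SU$ is 1-Lipschitz and equals $\Phi\mu$ for a nonzero measure $\mu$ on $K$. Thus $h>0$, and $|\nabla h|/h\to0$ at infinity. So $\log h$ is Lipschitz, and Lemma 5(i) applies.

Let $N=2$. For any $s>0$ and large $R$, $p(x,b)\ge p_R(x,s\log R)$. So Lemma 5(ii) gives $p(x,b)=1$. For a general control, let $\zeta=\inf\{t:|f|_t>b\}$, and replace $f_t$ by $f_{\zeta-}$ for $t\ge\zeta$. The new control has fuel $b$ and agrees with $f$ on $[|f|_\infty\le b]$. Let $b\to\infty$. $\square$

Recall that the *analytic capacity* $\gamma(K)$ of a plane compact set is the supremum of $\lim_{z\to\infty}|zF(z)|$ over functions $F$ which are analytic off $K$, bounded by 1, and vanish at infinity. A set in $R^N$ is *purely unrectifiable* if it meets every $C^1$ hypersurface in a set of Hausdorff measure $\mathcal H^{N-1}$ zero.

**Corollary 1:** If $N=2$, case (a) of Theorem 1 occurs if and only if $\gamma(K)=0$. If $N\ge2$ and $\mathcal H^{N-1}(K)<\infty$, it occurs if and only if $K$ is purely unrectifiable. In both situations, if $x\notin K$, the control in (a) can be taken continuous with $f_0=0$.

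**Proof:** In the plane, taking $F=\partial_1U-i\,\partial_2U$ shows that $\kappa\le\gamma$. Tolsa [24] proved that $K$ carries a nonnegative measure $\mu$ of mass at least $\gamma(K)/C$, with $C$ absolute, whose Cauchy transform is bounded by 1 almost everywhere. Then $\Phi\mu$ is admissible, so $\gamma\le C\kappa$. The second assertion follows from the theorem that a compact set of finite $\mathcal H^{N-1}$ measure is removable if and only if it is purely unrectifiable ([6] for $N=2$; [19], Theorem 1.2, in general).

In both situations, any two points $y,y'$ of $G=R^N\setminus K$ can be joined in $G$ by a path of length at most $2|y-y'|$. When $\gamma(K)=0$, this is due to Ahlfors and Beurling ([2], Theorem 10 and the inclusion $N_{\mathfrak B}\subset N_{\mathfrak D}$). In the other situation, almost every line in almost every direction misses $K$, by the Besicovitch–Federer theorem ([16], Chapter 18). One can use such a line passing close to $y$ and $y'$.

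Each pair in $G\times G$ therefore has a neighborhood whose pairs are joined by continuously varying paths, of length at most three times the distance between their ends, which stay a fixed distance from $K$. (Near the diagonal use segments. Elsewhere attach two short segments to a fixed path.) A locally finite cover now gives Borel choices of a path $\Gamma_{y,y'}:[0,1]\to G$ from $y$ to $y'$ and of a number $\eta(y,y')>0$ such that

- $\Gamma_{y,y'}$ has length at most $3|y-y'|$;
- its distance from $K$ exceeds $2\eta(y,y')$;
- $\eta$ is bounded away from $0$ on compact subsets of $G\times G$.

Let $X$ satisfy (3) with a control $f$ of fuel $b/3$. We construct a continuous process $\tilde X$ which follows $X$. Put $t_0=0$ and $\tilde X_0=x$. Given $t_k$, let $\Gamma_k$ and $\eta_k$ belong to the pair $(\tilde X_{t_k},X_{t_k})$. Let $m_k(t)=\max_{t_k\le s\le t}|B_s-B_{t_k}|$, and let $t_{k+1}$ be the first time at which $m_k=\eta_k$. Set
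$$\tilde X_t=\Gamma_k(m_k(t)/\eta_k)+B_t-B_{t_k},\qquad t_k\le t\le t_{k+1}.$$
This process stays in $G$. Since $X_{t_{k+1}}-\tilde X_{t_{k+1}}=f_{t_{k+1}}-f_{t_k}$, the variation of $\tilde X-B$ is at most $3|f|_\infty\le b$.

Finally, $|\tilde X_{t_{k+1}}-X_{t_k}|=\eta_k<\frac12\operatorname{dist}(X_{t_k},K)$. If the $t_k$ were bounded, then by (3) the pairs would remain in a compact subset of $G\times G$. The $\eta_k$ would then be bounded away from $0$, contradicting the continuity of $B$. So $t_k\to\infty$. $\square$

Geometric descriptions of the removable sets of infinite measure are surveyed in [25]. By Theorem 1, they describe the avoidable sets as well.

## 5. The price of avoidance.

For the next theorem, let the gambler buy fuel as it is needed, but require certain safety. Define
$$W(x)=\inf\{E|f|_\infty:\ T=\infty\text{ almost surely}\}.$$

**Theorem 2:** Let $N\ge3$. Then $W$ is the largest admissible function. In particular,
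$$\lim_{|x|\to\infty}W(x)/\Phi(x)=\kappa(K).$$

**Proof:** Let $U$ be admissible, and let $f$ be a control with $T=\infty$ almost surely and $E|f|_\infty<\infty$. By Lemma 2, $U(x)\le EU(X_t)+E|f|_t$. Since $|X_t|\to\infty$, it follows that $U\le W$.

One safe strategy is to jump to a fixed point of norm $2\rho$ whenever the particle reaches $\bar D_\rho$. Each jump costs at most $3\rho$ and is followed by another with probability at most $1/2$. Hence
$$0\le W(x)\le6\rho\min\{1,(\rho/|x|)^{N-2}\}.$$
An initial jump shows that $W$ is 1-Lipschitz. It is also subharmonic off $K$. To see this, wait until the particle leaves a small ball, jump to a nearby rational point, and use a nearly optimal control from there.

Thus $W\in\mathcal G$, and $SW$ is admissible by Lemma 3. The first paragraph gives $SW\le W$. Hence $W=SW$. $\square$

In the plane, $\kappa$ appears in the original problem with a fixed supply of fuel. The exponential limit below is a controlled counterpart of the law of Kallianpur and Robbins [13].

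**Theorem 3:** Let $N=2$. For every $x$ and every $s>0$,
$$\lim_{R\to\infty}p_R(x,s\log R)=e^{-s/\kappa(K)},$$
where the right side is $0$ if $\kappa(K)=0$.

**Proof:** By Theorem 1, we may assume $\kappa=\kappa(K)>0$. Put $\varphi_R(s)=q_R(x,s\log R)$ and $\varphi(s)=e^{-s/\kappa}$. By Lemma 1(iii) and Lemma 4,
$$\int_0^\infty q_R(x,b)\,db\le\kappa\log R+C .$$
Therefore $\limsup\int_0^\infty\varphi_R\le\kappa=\int_0^\infty\varphi$. By Lemma 5(ii) and dominated convergence, $\int_0^\infty(\varphi-\varphi_R)^+\to0$. Hence $\varphi_R\to\varphi$ in $L^1(0,\infty)$.

The $\varphi_R$ are monotone and $\varphi$ is continuous, so the convergence is also pointwise. Since $p_R\le q_R$, another use of Lemma 5(ii) finishes the proof. $\square$

## 6. How fast does fuel reduce the risk?

In this section $N\ge3$. Let $\lambda(K)$ be the infimum of the Lipschitz constants of $\log h$, over all positive functions $h$ on $R^N$ which are harmonic off $K$ and tend to $0$ at infinity. The proof of Theorem 1(b) shows that $\lambda(K)<\infty$ when $\kappa(K)>0$. When $\kappa(K)=0$, Theorem 1(a) and Lemma 5(i) show that $\lambda(K)=\infty$.

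**Theorem 4:** If $\kappa(K)>0$, the infimum defining $\lambda(K)$ is attained, and for every $x$,
$$\lim_{b\to\infty}b^{-1}\log p(x,b)=-\lambda(K).$$

**Proof:** Let $m(b)=\max_Kq(\cdot,b)$. For $b>0$, (1), Lemma 1(ii) and the maximum principle give
$$m(b+|x|+\rho)\le q(x,b)\le m(b)\min\{1,(\rho/|x|)^{N-2}\}. \tag{4}$$
The first inequality holds for all real $b$.

Use a nearly optimal control with fuel less than $b$, and at time $T$ restart with fuel $b'$ by Lemma 1(i). This shows that $m(b+b')\le m(b)m(b')$. Since $m$ is monotone, the subadditivity lemma gives
$$\lambda_*=-\lim_{b\to\infty}b^{-1}\log m(b),\qquad m(b)\ge e^{-\lambda_*b}\quad(b>0).$$
Here $\lambda_*>0$, because a jump to $\partial D_{2\rho}$ shows that $m(b)\le1/2$ for $b>3\rho$. By (4) and the inequalities $q(x,b+1)\le p(x,b)\le q(x,b)$, the limit in the theorem exists and equals $-\lambda_*$. By Lemma 5(i), $\lambda_*\le\lambda(K)$.

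It remains to find a competitor $h$ for which $\log h$ is $\lambda_*$-Lipschitz. For $0<\nu<\lambda_*$, put
$$g_\nu(x)=\int_{-\infty}^\infty e^{\nu b}q(x,b)\,db,\qquad I_\nu=\int_0^\infty e^{\nu b}m(b)\,db\ge\frac1{\lambda_*-\nu}.$$
Both integrals are finite. By (1), $\log g_\nu$ is $\nu$-Lipschitz, and by Lemma 1, $g_\nu$ is subharmonic off $K$. By (4),
$$g_\nu(0)\ge e^{-\nu\rho}I_\nu,\qquad g_\nu(x)\le\nu^{-1}+I_\nu\min\{1,(\rho/|x|)^{N-2}\}.$$
Let $\nu\uparrow\lambda_*$, so that $I_\nu\to\infty$. Along a subsequence, $g_\nu/I_\nu$ converges locally uniformly to a positive function $g\in\mathcal G$ with $g\le e^{\lambda_*|z|}g(\cdot+z)$ for all $z$. By Lemma 3, $h=Sg$ satisfies the same inequality, is harmonic off $K$, and tends to $0$. $\square$

Now suppose $K$ has the same Newtonian capacity as a ball of radius $r>0$. Thus its equilibrium potential $u$ satisfies $u(x)\sim(r/|x|)^{N-2}$ at infinity. Let $\Omega$ be the unbounded component of $R^N\setminus K$.

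**Theorem 5:** For all $x\notin K$ and $b>0$,
$$p(x,b)\le\Big(\frac r{\operatorname{dist}(x,K)}\Big)^{N-2}e^{-(N-2)b/r}. \tag{5}$$
Consequently $\lambda(K)\ge(N-2)/r$. Equality holds here if and only if $\Omega$ is the exterior of a closed ball, less a polar set.

For a ball, the ratio of the two sides of (5) tends to 1 as $|x|\to\infty$, whatever the fuel (see Example 1). The proof uses the following lemma. The underlying inequality of Stein and Weiss also drives the monotonicity formulas for $u$ in [1].

**Lemma 6:** Let $\alpha=1/(N-2)$. If $h$ is harmonic in $\Omega$, then $|\nabla h|\,u^{-\alpha}$ is subharmonic in $\Omega$.

**Proof:** By [23], the function $s=|\nabla h|^{(N-2)/(N-1)}$ is subharmonic. Also
$$|\nabla h|\,u^{-\alpha}=s^{1+\alpha}u^{-\alpha}=\sup_{t\ge0}\{(1+\alpha)t^\alpha s-\alpha t^{1+\alpha}u\}.$$
This is a continuous supremum of subharmonic functions. $\square$

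**Proof of Theorem 5:** Fix $\epsilon>0$. For $b\ge0$, put
$$g_b=\epsilon^{-1}\int_b^{b+\epsilon}q(\cdot,\beta)\,d\beta,\qquad h_b=Sg_b .$$
By Lemmas 1 and 3, $h_b(x)=\int|x-y|^{2-N}\mu_b(dy)$ for a nonnegative measure $\mu_b$ on $K$. Let $A(b)$ be its mass. Since $h_b\le1$, the definition of capacity gives $A(b)\le r^{N-2}$.

By (1) and Lemma 3, $h_b(x)$ is $\epsilon^{-1}$-Lipschitz in each of $x$ and $b$, and $h_{b+|z|}(x)\le h_b(x+z)$. So, for $x\in\Omega$, we have $-\partial_bh_b(x)\ge|\nabla h_b(x)|$ for almost every $b$. Thus, for $b<c$,
$$H:=h_b-h_c\ \ge\ J:=\int_b^c|\nabla h_\beta|\,d\beta\qquad\text{in }\Omega .$$
By Lemma 6, $v=Ju^{-\alpha}$ is subharmonic in $\Omega$. It is bounded, because $u$ is bounded away from $0$ on bounded sets and
$$\lim_{|x|\to\infty}|x|^{N-2}v(x)=\frac{N-2}r\int_b^cA(\beta)\,d\beta .$$
Moreover $v-H\le J(u^{-\alpha}-1)$, and the right side tends to $0$ at every point of $\partial\Omega$ outside a polar set. The maximum principle gives $v\le H$. Comparing the two sides at infinity, we obtain
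$$A(b)-A(c)\ge\frac{N-2}r\int_b^cA(\beta)\,d\beta .$$
It follows that $A(b)\le r^{N-2}e^{-(N-2)b/r}$. For $\epsilon<b$,
$$p(x,b)\le h_{b-\epsilon}(x)\le A(b-\epsilon)\operatorname{dist}(x,K)^{2-N}.$$
Let $\epsilon\to0$ to get (5). The bound for $\lambda(K)$ follows from Theorem 4.

Suppose $\lambda=\lambda(K)=(N-2)/r$, and let $h$ attain the infimum. Put $v=|\nabla h|u^{-\alpha}$. Since $|\nabla h|\le\lambda h$, the argument above gives $v\le\lambda h$ in $\Omega$. The nonnegative superharmonic function $\lambda h-v$ is $o(|x|^{2-N})$ at infinity, so it vanishes in $\Omega$. In particular $\nabla h\ne0$ there. With $s$ as in Lemma 6 and $\theta=s/u$,
$$0=\Delta v=(1+\alpha)\theta^\alpha\Delta s+\alpha(1+\alpha)u\theta^{\alpha-1}|\nabla\theta|^2 .$$
Both terms are nonnegative, so $\theta$ is constant. Then $v$ and $h$ are multiples of $u$, and $|\nabla u|=\lambda u^{1+\alpha}$.

The function $\psi=\frac12r^2u^{-2\alpha}$ therefore satisfies $\Delta\psi=N$ and $|\nabla\psi|^2=2\psi$. Taking the Laplacian of the second equation gives $|D^2\psi|^2=N$, which forces $D^2\psi=I$. Hence $\psi=\frac12|x-x_0|^2$ for some $x_0$, and $u=(r/|x-x_0|)^{N-2}$ in $\Omega$.

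Thus $\Omega$ lies in $\{|x-x_0|>r\}$. Its boundary points in that region form a polar set, since $u$ does not tend to 1 at them. A relatively closed polar set does not disconnect a region, so $\Omega$ has the stated form.

Conversely, if $\Omega$ has that form, then $u=\min\{1,(r/|x-x_0|)^{N-2}\}$. The choice $h=u$ gives $\lambda(K)\le(N-2)/r$. $\square$

## 7. Unbounded obstacles.

Again let $N\ge3$. Wiener's test decides whether an uncontrolled particle visits a closed set at arbitrarily large times (see [10]). With fuel, the Newtonian capacity in that test is replaced by
$$\kappa_1(K)=\sup\{a(U):U\text{ admissible},\ U\le1\},\qquad\kappa_1(\emptyset)=0 .$$
For a closed set $F$ and $n\ge1$, put
$$F_n=F\cap\{2^{n-1}\le|x|\le2^{n+1}\},\qquad c_n=2^{-n(N-2)}\kappa_1(F_n).$$

**Theorem 6:** Let $N\ge3$, let $F$ be closed, and let $x\in R^N$.

(a) If $\sum c_n<\infty$, then for every $b>0$ there is a control with fuel $b$ under which, almost surely, $X_t\notin F$ for all large $t$.

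(b) If $\sum c_n=\infty$, then under every control with $|f|_\infty<\infty$ almost surely, the particle almost surely visits $F$ at arbitrarily large times.

The next lemma is an instance of Vitushkin's localization method (cf. [20]). In it, $C$ depends only on $N$.

**Lemma 7:** Let $m\ge1$, let $K$ be a compact subset of $F\cap\{|x|\ge2^m\}$, and let $0<\beta\le1$. The mean of $q(\cdot,\beta)$ over any sphere centered at $0$ is at most $C\beta^{-1}\sum_{n\ge m}c_n$.

**Proof:** Let $h=S\big(\int_0^\beta q(\cdot,b)\,db\big)=\Phi\mu$. Then $h$ is 1-Lipschitz and superharmonic, and $\beta q(\cdot,\beta)\le h\le1$. It suffices to bound $h(0)$.

Choose smooth functions $\phi_n(x)=\phi(2^{-n}x)\ge0$, supported in $\{2^{n-1}\le|x|\le2^{n+1}\}$, with $\sum_{n\ge m}\phi_n=1$ for $|x|\ge2^m$. If $\omega$ is the area of the unit sphere, then
$$\Phi(\phi_n\mu)=\phi_nh+\omega^{-1}\,\Phi*(2\nabla\phi_n\cdot\nabla h+h\Delta\phi_n).$$
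The function in the last parentheses is bounded by $C2^{-n}$ and supported in $\bar D_{2^{n+1}}$. Since $|\nabla\Phi|=|x|^{1-N}$, the right side is $C$-Lipschitz. Also $\Phi(\phi_n\mu)\le h\le1$. Therefore $\int\phi_n\,d\mu\le C\kappa_1(F_n)$, and
$$h(0)\le\sum_{n\ge m}\Phi(2^{n-1})\int\phi_n\,d\mu\le C\sum_{n\ge m}c_n .$$
(Here and below, $\Phi(t)$ is the value of $\Phi$ on $|x|=t$.) $\square$

**Proof of Theorem 6:** (a) For $k\geq 1$, let $\beta_k=2^{-k-1}\min\{1,b\}$. Choose increasing positive integers $m_k$ with $2^{m_1}\ge|x|$ and $\sum_{n\ge m_k}c_n\le2^{-k}\beta_k$. Put
$$r_k=2^{m_k+k+1},\qquad K_k=F\cap\{2^{m_k}\le|y|\le r_{k+1}+1\},$$
and let $\theta_k$ be the first time at which $|x+B_t|=r_k$.

At time $\theta_k$, start from $x+B_{\theta_k}$ the control of Lemma 1(i) for the obstacle $K_k$, with $R=\infty$, fuel $\beta_k$ and $\epsilon=2^{-k}$. (Do nothing if $K_k$ is empty.) At time $\theta_{k+1}$, cancel its accumulated displacement by a jump. The total fuel is at most $2\sum\beta_k\le b$.

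The point $x+B_{\theta_k}$ has density at most $C$ with respect to the uniform law on its sphere. By Lemma 7, the particle meets $K_k$ during $[\theta_k,\theta_{k+1})$ with probability at most $C2^{-k}$. It can meet the rest of $F$ in that interval only if $x+B$ returns to $\{|y|\le2^{m_k}+1\}$, and this has probability at most $2^{-k}$. Now apply the Borel–Cantelli lemma.

(b) By the truncation used in Theorem 1(b), we may assume that $f$ has fuel $b$. By Lemma 3, there are 1-Lipschitz potentials $h_n=\Phi\mu_n\le1$, with $\mu_n$ carried by $F_n$ and of mass at least $\frac12\kappa_1(F_n)$. Put $d_n=\mu_n(F_n)\Phi(2^{n+2})$. Then $\sum d_n=\infty$.

Let $\sigma_n=\tau_{2^n}$. Fix $k$ with $2^k>|x|+b$, and let $T'=\inf\{t\ge\sigma_k:X_t\in F\}$. For $n\ge k$ we have $|X_{\sigma_n}|\le2^{n+1}$ and $|X_{\sigma_{n+4}}|\ge2^{n+4}$. Hence
$$h_n(X_{\sigma_n})\ge d_n,\qquad h_n(X_{\sigma_{n+4}})\le d_n/2 .$$
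On the event $[\sigma_n<T']$, apply Lemma 2 to $h_n$ between the times $\sigma_n$ and $\sigma_{n+4}\wedge T'$, which have finite expectation. The result is
$$\tfrac12d_nP[\sigma_n<T']\le P[\sigma_n<T'\le\sigma_{n+4}]+E\big(|f|_{\sigma_{n+4}}-|f|_{\sigma_n}\big).$$
Summing over $n\ge k$ gives $\frac12P[T'=\infty]\sum_{n\ge k}d_n\le4+4b$. So $T'<\infty$ almost surely. Since $k$ can be arbitrarily large and $\sigma_k\to\infty$, the proof is complete. $\square$

## 8. Examples.

**Example 1.** Let $K=\bar D_r$ and $N\ge3$. Example 2 of [9] gives strategies whose risks approach
$$(r/|x|)^{N-2}e^{-(N-2)b/r},\qquad|x|>r .$$
Lemma 5(i) with $h=u$ confirms that this is $p(x,b)$. Here $\lambda(K)=(N-2)/r$ and $\kappa(K)=r^{N-1}$. By Theorem 5, no obstacle of the same Newtonian capacity has a larger value of $\limsup_{|x|\to\infty}|x|^{N-2}p(x,b)$, for any $b>0$.

**Example 2.** Let $K$ be a compact subset of the real axis in the plane, of length $\ell>0$. Pommerenke [22] showed that $\gamma(K)=\ell/4$, with extremal function
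$$F(z)=\tanh\Big(\frac14\int_K\frac{dt}{z-t}\Big).$$
Let $-U$ be the real part of a primitive of $F$ in the upper half-plane, and extend $U$ evenly. The extension is 1-Lipschitz. It is harmonic off $K$ because $F$ is real on the rest of the axis. So $\kappa(K)=\ell/4$, and Theorem 3 gives
$$\lim_{R\to\infty}p_R(x,s\log R)=e^{-4s/\ell}.$$
In this limit, a nowhere dense subset of a line is exactly as hard to avoid as a segment of the same length.

**Example 3.** Start with the unit square. At step $n$, replace each square by its four corner squares, reducing the side by a factor $\xi_n\in[1/4,1/3]$. Let $K$ be the limit set. Mateu, Tolsa and Verdera [15] proved that $\gamma(K)=0$ if and only if
$$\sum_n(4^n\xi_1\cdots\xi_n)^{-2}=\infty .$$
By Corollary 1, this series decides whether $K$ can be avoided. For $\xi_n\equiv1/4$, the set has positive and finite length, and the uncontrolled particle hits it almost surely. Yet a continuous control of arbitrarily small total variation keeps the particle off it forever. No control of finite total variation, even with jumps, can do this for a set in Example 2.

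**Example 4.** In $R^3$, let $F$ be the thorn
$$\{x_1\ge3,\ (x_2^2+x_3^2)^{1/2}\le(\log x_1)^{-\eta}\},\qquad\eta>0 .$$
For a solid cylinder of radius $g\le1$ and length $\ell\ge2$, $\kappa_1$ is comparable to $\ell\min\{g,\ 1/\log(\ell/g)\}$. The upper bounds come from the flux through its surface and from its Newtonian capacity. For the lower bound, spread mass $d\ell$ uniformly through the cylinder. The potential is then at most $Cd\log(\ell/g)$, and its gradient is at most $Cd/g$.

Hence $c_n$ is comparable to $\min\{n^{-\eta},n^{-1}\}$ for large $n$, while the terms of the classical Wiener series are comparable to $1/n$. The uncontrolled particle returns to each of these thorns at arbitrarily large times. With finite fuel, it can eventually stay clear of the thorn if and only if $\eta>1$.
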